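\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainresult}{Theorem (sketch)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title[An Arctangent Law for Generalized Sampling]{An Arctangent Law for
Fourier--Legendre Generalized Sampling with Freely Chosen Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

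\begin{document}

\begin{abstract}
A method reads $m$ Fourier coefficients of $f\in L^2([-1,1])$, at integer
frequencies of its choice. For every $f$, its error must be at most $\mu$ times
the distance from $f$ to the polynomials of degree less than $n$. We prove that,
as $n\to\infty$ and $m/n\to\infty$, the best possible constant satisfies
\[
\mu^{-2}\sim\frac2\pi\arctan\frac{\pi m}{n^2}.
\]
The lower bound on $\mu$ covers nonlinear and adaptive methods and every
realization of a randomized one. It is asymptotically attained by least squares
on explicit frequencies, selected by a ratio of Lommel polynomials. For
tensor-product polynomials in any fixed dimension $d$, with $m/n^d\to\infty$, the
same law holds with the arctangent replaced by the largest mass that a product of
Cauchy distributions gives to a set of prescribed volume. On the interval we
deduce the sharp constant in the root-exponential rate for stable recovery of
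analytic functions. We also show that, for fixed $n\ge2$, the cross-term factor
of the leverage-score method of Finotti and Santacesaria does not tend to zero as
$m\to\infty$: it converges in distribution to an explicit heavy-tailed law.
\end{abstract}

\maketitle

\section{Introduction}

Generalized sampling converts coefficients of a signal in one basis into an
approximation in another. Its standard test case is the passage from Fourier
coefficients on $[-1,1]$ to the space $\W_n$ of polynomials of degree less than
$n$. One asks for a reconstruction $\tilde f$ such that
\begin{equation}\label{eq:goal}
\|f-\tilde f\|\le(1+K^2)^{1/2}\dist(f,\W_n)\qquad\text{for every }f\in L^2 .
\end{equation}
When the $m$ lowest frequencies are used, a bounded $K$ takes on the order of
$n^2$ samples \cite{HG,AH,AHS}.

Finotti and Santacesaria \cite{FS} free the frequencies. They draw them at random
according to leverage scores and show that on the order of $n\log n$ draws make a
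weighted least-squares problem uniquely solvable with high probability. The
solution satisfies \eqref{eq:goal} with a random cross-term factor
$K=K_{n,\Omega}$, which depends on the sample $\Omega$ but not on $f$. This
raises an extremal question. \emph{How small can $K$ be made with $m$
frequencies, and which frequencies achieve it?} The answer has a closed form.

\begin{mainresult}
Let $K_*(n,m)$ be the infimum of the constants $K$ in \eqref{eq:goal} over all
methods that read at most $m$ Fourier coefficients. If $n\to\infty$ and
$m/n\to\infty$, then
\[
K_*(n,m)^2\sim
\frac{\arctan\bigl(n^2/(\pi m)\bigr)}{\arctan\bigl(\pi m/n^2\bigr)} .
\]
\end{mainresult}

For instance, the factor $(1+K^2)^{1/2}=\sqrt2$ costs $(1+o(1))n^2/\pi$
coefficients. With the budget $m\asymp n\log n$ of \cite{FS}, every sampling
distribution and every realization have $K\ge(1-o(1))n/\sqrt{2m}$, and an explicit
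deterministic set attains this value asymptotically.

Our contributions are the following.
\begin{itemize}
\item We find the asymptotics of $K_*$ on the cube $[-1,1]^d$, for fixed $d$,
whenever $n\to\infty$ and $m/n^d\to\infty$ (Theorem~\ref{thm:main}).
\item We construct asymptotically optimal frequency sets throughout this range
(Theorem~\ref{thm:sets}).
\item For $d=1$ and fixed $n\ge2$, we find the limit law of $K_{n,\Omega}$ under
leverage-score sampling (Theorem~\ref{thm:lev}). This corrects the assertion in
\cite[Theorem~4.1]{FS} that the limit is zero.
\item For $d=1$, we find the best exponent of convergence for analytic functions
among methods with stability constant $\mu$, provided that $\mu$ stays away from
$1$ and $\mu=o(\sqrt m)$ (Theorem~\ref{thm:analytic}).
\end{itemize}

\subsection{Related Work}

\textit{Stability Barriers.}
Hrycak and Gr\"ochenig \cite{HG} proved that $O(n^2)$ consecutive frequencies
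suffice. Adcock and Hansen \cite{AH} sharpened the estimate and treated tensor
products. The closest earlier lower bound is that of Adcock, Hansen and Shadrin
\cite{AHS}. They show that the constant for the $m$ lowest frequencies grows
exponentially in $n^2/m$, and that stable methods using these data converge at
best root-exponentially. We borrow their observation that the Fourier
coefficients of a polynomial are, up to sign, values of a polynomial in $1/k$.
Adcock, Gataric and Romero \cite{AGR} extended the quadratic barrier to nonuniform
samples. These lower bounds concern the bandwidth and leave the constants open.
Here only the number of samples is restricted, and the constants are sharp.

\textit{Randomized Least Squares and Subset Selection.}
If $f$ is fixed before the draw, weighted least squares gives near-best
approximation from $O(n\log n)$ samples \cite{CM}. Our lower bounds do not
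contradict this, because \eqref{eq:goal} concerns all $f$ at once. The selection
theorem of Avron and Boutsidis \cite{AB}, applied to the $O(n^2)$ frequencies of
\cite{HG}, gives $K_*\lesssim n/\sqrt m$ for $2n\le m\le n^2$. It identifies
neither the best constant nor the extremal sets. Huang \cite{Huang} studies a
different exact trade-off between density and stability, for weighted exponential
frames.

\textit{Orthogonal Polynomials and Optimal Design.}
Our tools are classical: Lommel polynomials \cite[\S9.6]{Watson}, Boole's
computation of level sets of rational functions \cite{Boole}, the averaging of
Gauss-type quadratures \cite{dB,Simon}, and the argument behind the
Plancherel--P\'olya inequality. Certifying an optimal smallest eigenvalue with one
Chebyshev-like function is familiar from $E$-optimal design \cite{PS}. What makes
the present problem solvable is that the level sets of a single rational function
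supply both the design and the certificate.

\subsection{Structure of the Paper}
Section~\ref{sec:setup} formulates the extremal problem, and
Section~\ref{sec:main} states its solution. Section~\ref{sec:analytic} treats
analytic functions. The proofs are in Section~\ref{sec:proofs}, apart from three
estimates given in Appendix~\ref{sec:appendix}. Section~\ref{sec:conclusions}
records what remains open.

\section{Setup}\label{sec:setup}

Fix $d\in\N=\{1,2,\dots\}$ and let $\mathcal H=L^2([-1,1]^d)$. For $k\in\Z^d$ put
$s_k(x)=2^{-d/2}e^{i\pi k\cdot x}$ and $\widehat f(k)=\langle f,s_k\rangle$. For
$\Omega\subseteq\Z^d$, let $\Pi_\Omega$ be the orthogonal projection onto the
closed span of $\{s_k:k\in\Omega\}$. Let $\W_n$ be the space of polynomials of
degree less than $n$ in each variable. Throughout, $n\ge2$ and
\[
N:=2\lfloor n/2\rfloor,\qquad D:=N(N+1)=n^2\bigl(1+O(1/n)\bigr).
\]
Thus $N$ is even and $N-1\le n-1\le N$. Unless stated otherwise, $C$ and all
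implied constants depend only on $d$. We write $|\cdot|$ for both cardinality and
Lebesgue measure, and $a\sim b$ for $a/b\to1$.

\subsection{Generalized Sampling with Free Frequencies}

\begin{definition}
A \emph{method with $m$ samples} is a map $T\colon\mathcal H\to\mathcal H$ that
reads at most $m$ Fourier coefficients of its input, one after another, and
returns an arbitrary function of the values read. Each frequency may depend on
the earlier values. We let $K_*(n,m)\in[0,\infty]$ be the infimum of all $K\ge0$
such that \eqref{eq:goal} holds with $\tilde f=Tf$ for some such method.
\end{definition}

Every realization of a randomized method is a method in this sense. The only
property we use is that, if $\Omega$ is the set read on input $f$, then
\begin{equation}\label{eq:fool}
\Pi_\Omega h=\Pi_\Omega f\quad\Longrightarrow\quad Th=Tf .
\end{equation}
With $p$ ranging over the unit sphere of $\W_n$, define
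\[
\lambda_n(\Omega):=\inf_p\|\Pi_\Omega p\|^2,\qquad
\Lambda^-(n,m):=\sup_{|\Omega|\le m}\lambda_n(\Omega),\qquad
\Lambda^+(n,m):=\inf_p\sup_{|\Omega|\le m}\|\Pi_\Omega p\|^2 .
\]
Clearly $\Lambda^-\le\Lambda^+$. In $\Lambda^+$ each polynomial may use its own
$m$ largest coefficients, whereas in $\Lambda^-$ one set must serve them all. The
next fact is standard (compare \cite{AHP}), and we include its short proof in
Section~\ref{sec:proofs}.

\begin{prop}\label{prop:reduction}
One has $1+K_*(n,m)^2=1/\Lambda^-(n,m)$. If $\lambda_n(\Omega)>0$, the
least-squares map $T_\Omega f:=\operatorname{argmin}_{p\in\W_n}\|\Pi_\Omega(f-p)\|$
has norm at most $\lambda_n(\Omega)^{-1/2}$ and satisfies \eqref{eq:goal} with
$1+K^2=1/\lambda_n(\Omega)$.
\end{prop}

\subsection{The Cauchy Profile}
Consider the probability densities
\[
g(x):=\frac2{1+\pi^2x^2}\ \text{ on }[0,\infty),\qquad
g_d(x):=\prod_{i=1}^dg(x_i)\ \text{ on }[0,\infty)^d .
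\]
For $\tau>0$, let $X_\tau$ be the set of the form $\{g_d\ge c\}$ that has volume
$\tau$. It is a smooth hyperbolic cross. Put
\[
\Phi_d(\tau):=\int_{X_\tau}g_d=\max_{|X|\le\tau}\int_Xg_d,\qquad
\Phi(\tau):=\Phi_1(\tau)=\frac2\pi\arctan(\pi\tau).
\]
The function $\Phi_d$ is continuous and increases strictly from $0$ to $1$. Since
$g_d$ is continuous with maximum $2^d$, we have $\Phi_d(\tau)\sim2^d\tau$ as
$\tau\to0$.

\section{Main result}\label{sec:main}

\subsection{The Optimal Constant}

\begin{theorem}\label{thm:main}
Fix $d\in\N$ and write $\tau=m/n^{2d}$.
\begin{enumerate}[i)]
\item For all $n\ge2$ and $m\ge1$,
\[
\left|\frac{1-\Lambda^\pm(n,m)}{1-\Phi_d(\tau)}-1\right|\le\frac C{\sqrt n}.
\]
\item As $n\to\infty$, one has $\Lambda^+(n,m)\le(1+o(1))\Phi_d(\tau)$ uniformly
in $m$. If also $m/n^d\to\infty$, then $\Lambda^\pm(n,m)\sim\Phi_d(\tau)$.
\end{enumerate}
Consequently, as $n\to\infty$ and $m/n^d\to\infty$,
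\begin{equation}\label{eq:law}
K_*(n,m)^2\sim\frac{1-\Phi_d(\tau)}{\Phi_d(\tau)} .
\end{equation}
The lower bound in \eqref{eq:law} holds without the condition $m/n^d\to\infty$.
\end{theorem}

The upper bound needs some condition on $m$, since $K_*=\infty$ for $m<n^d$.
Inverting $\Phi_d$ gives the optimal stable sampling rate.

\begin{corollary}
Fix $d$ and $\mu>1$. As $n\to\infty$, the least $m$ for which some method with $m$
samples satisfies $\|f-Tf\|\le\mu\dist(f,\W_n)$ for all $f$ is asymptotic to
$\Phi_d^{-1}(\mu^{-2})\,n^{2d}$. For $d=1$ this is
\[
\frac{n^2}\pi\tan\frac\pi{2\mu^2}.
\]
\end{corollary}

\subsection{The Optimal Frequencies}
Define the Lommel polynomials $A_l$ by
\begin{equation}\label{eq:rec}
A_0=0,\qquad A_1=1,\qquad A_{l+1}(t)=(2l+1)\,tA_l(t)-A_{l-1}(t).
\end{equation}
For real $\xi\ne0$ write $t_\xi:=1/(\pi\xi)$. For $\tau>0$ and an integer
$L\ge4N$, set
\begin{align*}
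F_\tau&:=\{\xi\ne0:|A_{N+1}(t_\xi)|\le\pi\tau|A_N(t_\xi)|\},\\
\Omega_{\tau,L}&:=\{k\in\Z:|k|\le L\ \text{ or }\ \dist(k,F_\tau)\le\tfrac12\}.
\end{align*}
We shall see that $F_\tau$ consists of $N$ bands of total length exactly $\tau D$.
In terms of spherical Bessel functions, an integer $k\neq0$ lies in $F_\tau$ if
and only if $|j_{N+1}(\pi k)|\le\pi\tau|j_N(\pi k)|$.

For fixed $L$, the sets $\Omega_{\tau,L}$ are finite, increase with $\tau$, and
exhaust $\Z$. Take $L=\lceil4N^{3/2}\rceil$ and fix a bijection
$\sigma\colon\N\to\Z$ for which each of them is an initial segment. We let
$\sigma$ act on $\N^d$ coordinatewise.

\begin{theorem}\label{thm:sets}
Fix $d\in\N$.
\begin{enumerate}[i)]
\item For all $n\ge2$ and $m\ge1$, the set
$\Omega=\{\sigma(j):j\in\N^d,\ j/D\in X_{m/D^d}\}$ has at most $m$ elements, and
\[
1-\lambda_n(\Omega)\le(1+Cn^{-1/2})\bigl(1-\Phi_d(m/n^{2d})\bigr).
\]
\item Suppose that $m/n^d\to\infty$ and $m/n^{2d}\to0$. Put
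$m_1=\lfloor m^{1/d}\rfloor$, $L=\lceil\sqrt{Nm_1}\rceil$ and $\tau=(m_1-3L)/D$.
Then eventually $\Omega=(\Omega_{\tau,L})^d$ has at most $m$ elements, and
$\lambda_n(\Omega)\ge(1-o(1))\,2^dm/n^{2d}$.
\end{enumerate}
\end{theorem}

\textit{Proof Strategy.}
Let $d=1$. To each polynomial $p$ of mean zero we attach a density on the
frequency axis that approximates $|\widehat p(k)|^2$ for $|k|\gg n$. The set
$F_\tau$ carries exactly the fraction $\Phi(\tau)$ of this density, whatever $p$
is. For the derivative of the $N$-th Legendre polynomial, $F_\tau$ is a superlevel
set of the density, so no set of the same length carries more. It remains to
return to the integers, to control the low frequencies, and to pass to tensor
products.

\subsection{Leverage-score Sampling}
Let $d=1$. Identify $\mathcal H$ with $\ell^2(\Z)$ through the Fourier basis, and
let $U\colon\C^n\to\ell^2(\Z)$ be an isometry onto $\W_n$, with rows $v_k^*$. The
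method of \cite{FS} draws $k_1,\dots,k_m$ independently with probabilities
$\ell_k=\|v_k\|^2/n$. Let $Q_\Omega$ be the diagonal operator with entries
$|\{i:k_i=k\}|/(m\ell_k)$. The cross-term factor is
\[
K_{n,\Omega}=\|\widehat\Sigma^{-1}\widehat C\|,\qquad
\widehat\Sigma=U^*Q_\Omega U,\qquad\widehat C=U^*Q_\Omega(I-UU^*).
\]
It is defined when $\widehat\Sigma$ is invertible, which holds with probability
tending to one as $m\to\infty$.

\begin{theorem}\label{thm:lev}
Let $d=1$, fix $n\ge2$, and let $Z$ be a standard real Gaussian variable. As
$m\to\infty$,
\[
K_{n,\Omega}\longrightarrow\sqrt{\frac{N(N+1)}\pi}\,\frac1{|Z|}
\qquad\text{in distribution}.
\]
\end{theorem}

The claim in \cite[Theorem~4.1]{FS} that $K_{n,\Omega}\to0$ in probability is
therefore false. Its derivation requires, through \cite[Assumption~3.1]{FS}, that
$\sup_k\dist(s_k,\W_n)^2/\ell_k$ be finite. This fails because
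$\dist(s_k,\W_n)^2=1-n\ell_k$ and $\ell_k\to0$. The invertibility statement of
\cite{FS} and its inequality \eqref{eq:goal} are not affected.

\section{Application: stable recovery of analytic functions}\label{sec:analytic}

Let $d=1$ and $\rho>1$. Let $B_\rho$ be the set of functions that are holomorphic
and bounded by $1$ inside the Bernstein ellipse of parameter $\rho$. Call a method
\emph{$\mu$-stable} if $\|Tf\|\le\mu\|f\|$ for all $f\in\mathcal H$. This holds,
for example, if $T0=0$ and $T$ is $\mu$-Lipschitz. Define
\[
e(m,\mu):=\inf_T\sup_{f\in B_\rho}\|f-Tf\|,
\]
where $T$ ranges over the $\mu$-stable methods with $m$ samples.

\begin{theorem}\label{thm:analytic}
Fix $\rho>1$ and $\mu_0>1$. Let $m\to\infty$, and let $\mu=\mu(m)$ satisfy
$\mu\ge\mu_0$ and $\mu=o(\sqrt m)$. Then
\[
e(m,\mu)=\rho^{-(1+o(1))\nu},\qquad\text{where}\quad
\nu=\sqrt{\pi m\cot\frac\pi{2\mu^2}} .
\]
\end{theorem}

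\begin{remark}[The price of near-exponential convergence]
For fixed $\mu>1$, the theorem extends the root-exponential barrier of \cite{AHS}
to arbitrary, adaptively chosen frequencies and gives its sharp constant. If
$\mu\to\infty$, then $\nu\sim\mu\sqrt{2m}$. Hence the rate $\rho^{-m/\log m}$
discussed in \cite{FS}, if required uniformly on $B_\rho$, forces
$\mu\ge(1-o(1))\sqrt{m/2}/\log m$, and this amount of noise amplification is
asymptotically enough.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Exact Identities}
In this subsection and the next, $d=1$. Let $P_l$ be the Legendre polynomials, so
that the functions $\varphi_l:=i^l\sqrt{l+1/2}\,P_l$ are orthonormal. We use the
classical formulas \cite[10.1.14, 10.1.19]{AS}
\[
\int_{-1}^1P_l(x)e^{-i\omega x}\,dx=2(-i)^lj_l(\omega),\qquad
j_{l+1}(\omega)=\frac{2l+1}\omega j_l(\omega)-j_{l-1}(\omega).
\]
For an integer $k\ne0$ we have $j_0(\pi k)=0$ and $j_1(\pi k)=(-1)^{k+1}t_k$.
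Therefore
\begin{equation}\label{eq:coef}
\widehat\varphi_l(k)=\sqrt{2l+1}\,j_l(\pi k)=(-1)^{k+1}t_k\sqrt{2l+1}\,A_l(t_k).
\end{equation}
By Parseval's identity, $A_1,A_2,\dots$ are orthogonal polynomials for the measure
$\sum_{k\ne0}t_k^2\delta_{t_k}$, so their zeros are real and simple. By
\eqref{eq:rec}, $A_l$ has degree $l-1$ and the parity of $l-1$, consecutive $A_l$
have no common zero, and $A_l(0)=\sin(l\pi/2)$. The Christoffel--Darboux formula
reads
\begin{equation}\label{eq:CD}
\Gamma(t,s):=\sum_{l=1}^N(2l+1)A_l(t)A_l(s)
=\frac{A_{N+1}(t)A_N(s)-A_N(t)A_{N+1}(s)}{t-s}.
\end{equation}
Since $N$ is even, $A_N(0)=0$, $A_{N+1}(0)^2=1$ and $\Gamma(0,0)=D/2$.

Let $\V$ be the span of $\varphi_1,\dots,\varphi_N$, that is, the space of
polynomials of degree at most $N$ and mean zero. To $p=\sum c_l\varphi_l\in\V$ we
attach the polynomial $Q_p:=\sum c_l\sqrt{2l+1}\,A_l$. Then
$|\widehat p(k)|=|t_kQ_p(t_k)|$ for $k\ne0$. Define
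\[
M:=A_N^2+A_{N+1}^2,\qquad\chi:=\frac{A_{N+1}}{\pi A_N},\qquad
G_p(\xi):=\frac{t_\xi^2\,|Q_p(t_\xi)|^2}{M(t_\xi)},
\]
and let $E_\tau:=\{t\in\R:|\chi(t)|\le\tau\}$. Thus $\xi\in F_\tau$ if and only if
$t_\xi\in E_\tau$.

\begin{lemma}\label{lem:exact}
Let $\tau>0$. The set $F_\tau$ is a union of $N$ disjoint compact intervals, and
\begin{equation}\label{eq:boole}
|F_\tau|=\tau D,\qquad|E_\tau|=\frac{2\pi\tau}{2N+1}.
\end{equation}
For every $p\in\V$,
\begin{equation}\label{eq:tight}
\int_{F_\tau}G_p\,d\xi=\frac1\pi\int_{E_\tau}\frac{|Q_p|^2}M\,dt
=\Phi(\tau)\|p\|^2,\qquad
\int_\R G_p\,d\xi=\frac1\pi\int_\R\frac{|Q_p|^2}M\,dt=\|p\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:CD}, $\chi'(t)=\Gamma(t,t)/(\pi A_N(t)^2)>0$. The $N-1$ zeros of
$A_N$, one of which is $0$, cut $\R$ into $N$ open intervals. On each of them
$\chi$ increases from $-\infty$ to $+\infty$. Let $z_1(x),\dots,z_N(x)$ be the
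inverse branches. They are the zeros of $A_{N+1}-\pi xA_N$, and $E_\tau$ is the
disjoint union of the intervals $[z_j(-\tau),z_j(\tau)]$, none of which contains
$0$.

The polynomial $A_{N+1}$ is even, $A_N$ is odd, and their leading coefficients
have ratio $2N+1$. Also $A_N'(0)/A_{N+1}(0)=-\Gamma(0,0)=-D/2$ by \eqref{eq:CD}.
Vieta's formulas give
\[
\sum_jz_j(x)=\frac{\pi x}{2N+1},\qquad\sum_j\frac1{\pi z_j(x)}=-\frac{xD}2 .
\]
Taking differences between $x=\tau$ and $x=-\tau$ proves \eqref{eq:boole}.

Fix $x$. By \eqref{eq:CD}, the $N$ vectors $(\sqrt{2l+1}\,A_l(z_j(x)))_{l=1}^N$
form an orthogonal basis of $\C^N$. Expanding $(c_l)$ in this basis gives
\[
\|p\|^2=\sum_{j=1}^N\frac{|Q_p(z_j(x))|^2}{\Gamma(z_j(x),z_j(x))}.
\]
Integrate over $[-\tau,\tau]$ against $dx/(1+\pi^2x^2)$, which has mass
$\Phi(\tau)$ there. On each branch, the substitution $x=\chi(t)$ gives
\[
\frac{dx}{(1+\pi^2x^2)\,\Gamma(t,t)}=\frac{dt}{\pi M(t)} .
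\]
Since $|dt|=\pi t^2\,|d\xi|$ for $t=t_\xi$, this proves the first part of
\eqref{eq:tight}. The second follows on letting $\tau\to\infty$.
\end{proof}

In particular, for $L\ge4N$,
\begin{equation}\label{eq:count}
|\Omega_{\tau,L}|\le(\tau D+2N)+(2L+1)\le\tau D+3L .
\end{equation}

\subsection{From Densities to Fourier Coefficients}
Let $k(\xi)$ be the integer nearest to $\xi$.

\begin{lemma}\label{lem:disc}
Let $p\in\V$ and $\tau>0$, and let $L\ge4N$ be real. Let $(Y,\beta)$ be either
$(F_\tau,\Phi(\tau))$ or $(\R\setminus F_\tau,1-\Phi(\tau))$. Then
\[
\int_{Y\cap\{|\xi|\ge L\}}\Bigl||\widehat p(k(\xi))|^2-G_p(\xi)\Bigr|\,d\xi
\le C\,\frac NL\,\beta\,\|p\|^2 .
\]
\end{lemma}

\begin{proof}
Put $h=1/(20N^2)$ and consider the intervals $J=[jh,(j+1)h)$, $j\in\Z$, that meet
$\{|t|\le1/(12N)\}$. Let $b_J$ be the maximum of $|Q_p|^2$ on the closed complex
disc of radius $2h$ about the midpoint of $J$. Lemma~\ref{lem:PP} states that
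$h\sum_Jb_J\le C\|p\|^2$.

Let $|\xi|\ge L$, $k=k(\xi)$ and $t=t_\xi$. Then $t$ lies in some $J$, and
$|t-t_k|\le1/(\pi L^2)\le h/2$. Cauchy's estimate gives
$|Q_p(t_k)-Q_p(t)|\le C(N/L)^2b_J^{1/2}$. Moreover $t_k/t=1+O(1/L)$, and
$M(t)=e^{O(N/L)}$ by Lemma~\ref{lem:lommel}. Hence
\begin{equation}\label{eq:pointwise}
\Bigl||\widehat p(k)|^2-G_p(\xi)\Bigr|\le C\,\frac NL\,t^2\,b_J .
\end{equation}

Let $\theta$ be a continuous branch of $\arctan(\pi\chi)$. By
Lemma~\ref{lem:lommel}, $\theta'(t)=\Gamma(t,t)/M(t)\asymp N^2$ on each $J$, so
$\theta(J)$ has bounded length. The condition $\xi\in Y$ says that $\theta(t_\xi)$
lies in a $\pi$-periodic set of measure $\pi\beta$ per period. Therefore
$|J\cap\{t_\xi:\xi\in Y\setminus\{0\}\}|\le C\beta h$. Now integrate
\eqref{eq:pointwise}, using $t^2\,|d\xi|=|dt|/\pi$, and sum over $J$.
\end{proof}

\begin{prop}\label{prop:1d}
Let $p$ be a polynomial of degree at most $N$, let $\tau>0$, and let $L\ge4N$ be
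an integer. Then
\begin{equation}\label{eq:missed}
\sum_{k\notin\Omega_{\tau,L}}|\widehat p(k)|^2
\le(1+CN/L)\bigl(1-\Phi(\tau)\bigr)\|p\|^2 .
\end{equation}
If moreover $\tau\le1$ and $L\ge64N$, then
\begin{equation}\label{eq:caught}
\sum_{k\in\Omega_{\tau,L}}|\widehat p(k)|^2
\ge\bigl(1-C(N/L)^{1/3}\bigr)\frac{\Phi(\tau)}{1+2\Phi(\tau)}\,\|p\|^2 .
\end{equation}
\end{prop}

\begin{proof}
The mean of $p$ contributes only to the frequency $0\in\Omega_{\tau,L}$, so we may
assume that $p\in\V$ and $\|p\|=1$. If $k\notin\Omega_{\tau,L}$, then
$[k-\frac12,k+\frac12]\subseteq\{|\xi|\ge L\}\setminus F_\tau$. Thus
\eqref{eq:missed} follows from Lemma~\ref{lem:disc} and \eqref{eq:tight}.

Let $S$ be the left-hand side of \eqref{eq:caught}. Put
$\eta=(N/L)^{1/3}\le1/4$ and $L_0=N/\eta$, so that $4N\le L_0\le L/16$. If
$\xi\in F_\tau$, then $k(\xi)\in\Omega_{\tau,L}$. Lemma~\ref{lem:disc}, applied
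with $L_0$, gives
\begin{equation}\label{eq:high}
\int_{F_\tau\cap\{|\xi|\ge L_0\}}G_p\le S+C\eta\,\Phi(\tau).
\end{equation}
The rest of the integral over $F_\tau$ is the square of a seminorm on $\V$,
\[
\|u\|_*^2:=\int_{F_\tau\cap\{|\xi|<L_0\}}G_u
=\frac1\pi\int_{E_\tau\cap\{|t|>1/(\pi L_0)\}}\frac{|Q_u|^2}M\,dt
\le\Phi(\tau)\|u\|^2 .
\]
Write $p=p_1+p_2$, where $p_1$ and $p_2$ are the orthogonal projections onto $\V$
of $\Pi_{\{|k|\le L\}}p$ and $\Pi_{\{|k|>L\}}p$. Since $\|p_1\|^2\le S$, we have
$\|p_1\|_*^2\le\Phi(\tau)S$. By \eqref{eq:coef},
\[
Q_{p_2}(t)=\sum_{|k|>L}(-1)^{k+1}\,\widehat p(k)\,t_k\,\Gamma(t,t_k).
\]
If $|t|>1/(\pi L_0)$ and $|k|>L$, then \eqref{eq:CD} and Lemma~\ref{lem:lommel}
give
\[
\Gamma(t,t_k)^2\le\frac{M(t)M(t_k)}{(t-t_k)^2}\le CL_0^2\,M(t).
\]
By Cauchy--Schwarz, $|Q_{p_2}(t)|^2\le CL_0^2M(t)/L$ for these $t$. Using
\eqref{eq:boole} and $\tau\le1$, we obtain
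\[
\|p_2\|_*^2\le C\,\frac{L_0^2}L\,|E_\tau|\le C\eta\tau\le C\eta\,\Phi(\tau).
\]
Add $\|p\|_*^2\le2\|p_1\|_*^2+2\|p_2\|_*^2$ to \eqref{eq:high} and use
\eqref{eq:tight}. The result is
$\Phi(\tau)\le(1+2\Phi(\tau))S+C\eta\,\Phi(\tau)$, which is \eqref{eq:caught}.
\end{proof}

\subsection{Proofs for the Optimal Frequencies}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
i) Let $L=\lceil4N^{3/2}\rceil$ and $\delta=3L/D$. Both $N/L$ and $\delta$ are
$O(n^{-1/2})$. We claim that there is $a=1+O(n^{-1/2})$ such that
\begin{equation}\label{eq:tail}
\sum_{j>xD}|\widehat p(\sigma(j))|^2\le a\,\|p\|^2\int_x^\infty g
\end{equation}
for all $x\ge0$ and all univariate $p$ of degree at most $N$. If $x>\delta$, the
initial segment $\Omega_{x-\delta,L}$ has at most $xD$ elements by
\eqref{eq:count}. The claim then follows from \eqref{eq:missed} and the inequality
$1-\Phi(x-\delta)\le e^{\pi\delta}(1-\Phi(x))$ of Lemma~\ref{lem:profile}. If
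$x\le\delta$, it follows from $1\le e^{\pi\delta}(1-\Phi(x))$.

Next, let $\psi\colon[0,\infty)^d\to[0,1]$ be measurable and nondecreasing in each
variable. We show that
\begin{equation}\label{eq:tensor}
\sum_{j\in\N^d}\psi(j/D)\,|\widehat p(\sigma(j))|^2\le a^d\,\|p\|^2\int\psi g_d
\qquad(p\in\W_n).
\end{equation}
For $d=1$, \eqref{eq:tail} gives this for indicators of open half-lines. Closed
half-lines follow by a limit, and the layer-cake formula gives the general case.
For $d>1$, fix $j'=(j_2,\dots,j_d)$ and apply the case $d=1$ to the polynomial
$x_1\mapsto\langle p(x_1,\cdot),s_{\sigma(j')}\rangle$. The left-hand side of
\eqref{eq:tensor} is then at most
\[
a\int_{-1}^1\sum_{j'}\psi_1(j'/D)\,
|\langle p(x_1,\cdot),s_{\sigma(j')}\rangle|^2\,dx_1,
\qquad\psi_1(y'):=\int_0^\infty\psi(y,y')g(y)\,dy .
\]
The function $\psi_1$ is again nondecreasing in each variable. Applying the
induction hypothesis to $p(x_1,\cdot)$ proves \eqref{eq:tensor}.

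Let $X=X_{m/D^d}$ and take for $\psi$ the indicator of its complement. Then
$1-\lambda_n(\Omega)\le a^d(1-\Phi_d(m/D^d))$. By Lemma~\ref{lem:profile},
replacing $D$ with $n^2$ costs a factor $1+O(1/n)$. Finally, if $j/D\in X$, then
$X$ contains the cube $\prod_i[(j_i-1)/D,j_i/D]$. Hence $|\Omega|\le D^d|X|=m$.

ii) The hypotheses give $n\to\infty$, $L/N\to\infty$, $L/m_1\to0$ and
$\tau\sim m^{1/d}/n^2\to0$. By \eqref{eq:count}, $|\Omega_{\tau,L}|\le m_1$. By
\eqref{eq:caught}, $\lambda_n(\Omega_{\tau,L})\ge(1-o(1))2\tau$ in one dimension.
The compression of $\Pi_\Omega$ to $\W_n$ is the $d$-th tensor power of the
one-dimensional compression, so $\lambda_n(\Omega)=\lambda_n(\Omega_{\tau,L})^d$.
\end{proof}

\subsection{Proof of the Main Result}
The lower bounds come from two test polynomials. For even $l\ge2$ one has
\begin{equation}\label{eq:Pprime}
P_l'=\sum_{j<l,\ j\text{ odd}}(2j+1)P_j,\qquad\|P_l'\|^2=l(l+1).
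\end{equation}
Since $P_l(1)=P_l(-1)$, integration by parts gives
$\widehat{P_l'}(k)=i\pi k\,\widehat P_l(k)$. By \eqref{eq:coef},
\begin{equation}\label{eq:Pprimehat}
\widehat{P_l'}(0)=0,\qquad
\widehat{P_l'}(k)=i\sqrt2\,(-1)^{k+1+l/2}A_l(t_k)\quad(k\ne0).
\end{equation}

\begin{lemma}\label{lem:test1}
For all $n\ge2$ and $m\ge1$,
\[
1-\Lambda^+(n,m)\ge e^{-C/\sqrt n}\bigl(1-\Phi_d(m/n^{2d})\bigr).
\]
\end{lemma}

\begin{proof}
The polynomial $q=P_N'/\sqrt D$ has norm one and degree $N-1<n$. By
\eqref{eq:Pprimehat}, with the convention $g(\infty)=0$,
\[
|\widehat q(k)|^2=\frac2DA_N(t_k)^2=\frac{M(t_k)}D\,g(|\chi(t_k)|)\qquad(k\ne0).
\]
Let $L=\lceil4N^{3/2}\rceil$ and $\delta=3L/D$. By Lemma~\ref{lem:exact}, $F_\tau$
contains finitely many integers, and at least $\tau D-N-(2L+1)\ge\tau D-3L$ of
them satisfy $|k|>L$. List the integers with $|k|>L$ and $\chi(t_k)$ finite as
$\kappa_1,\kappa_2,\dots$, in nondecreasing order of $|\chi(t_k)|$. Taking
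$\tau=j/D+\delta$ shows that $|\chi(t_{\kappa_j})|\le j/D+\delta$. By
Lemmas~\ref{lem:lommel} and~\ref{lem:profile},
\[
|\widehat q(\kappa_j)|^2\ge\frac{e^{-CN/L}}D\,g(j/D+\delta)
\ge e^{-C/\sqrt n}\int_{(j-1)/D}^{j/D}g .
\]
Let $p=q^{\otimes d}$ and $|\Omega|\le m$. Multiply these inequalities over the
coordinates and sum over the $j\in\N^d$ with
$(\kappa_{j_1},\dots,\kappa_{j_d})\notin\Omega$. This gives
\[
1-\|\Pi_\Omega p\|^2\ge e^{-C/\sqrt n}\Bigl(1-\int_Xg_d\Bigr),
\]
where $X$ is a union of at most $m$ cubes of volume $D^{-d}$. The integral is at
most $\Phi_d(m/D^d)$, and Lemma~\ref{lem:profile} lets us replace $D$ with $n^2$.
\end{proof}

When $m/n^{2d}$ is very small, the error in Lemma~\ref{lem:test1} exceeds
$\Phi_d$. We then average over the degree to obtain a polynomial with no large
Fourier coefficient.

\begin{lemma}\label{lem:test2}
For all sufficiently large $n$ and all $m\ge1$,
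\[
\Lambda^+(n,m)\le(1+Cn^{-1/8})\,2^dm/n^{2d}.
\]
\end{lemma}

\begin{proof}
Choose an even $N'$ within distance $2$ of $N-N^{7/8}$. With $l$ running over the
even integers in $(N',N]$, put
\[
W:=\sum_l(2l+1)\asymp N^{15/8},\qquad u:=\frac1W\sum_l(2l+1)P_l' .
\]
The degree of $u$ is less than $n$. By \eqref{eq:Pprime}, the projection of $u$
onto the polynomials of degree less than $N'$ is $P_{N'}'$. Hence $\|u\|\ge N'$.

We have $\widehat u(0)=0$. If $|k|\ge N^{9/8}$, then \eqref{eq:Pprimehat} and
Lemma~\ref{lem:lommel} give $|\widehat u(k)|^2\le2+CN^{-1/8}$, because $u$ is a
convex combination of the $P_l'$. For the other $k$, we use \eqref{eq:rec} to
telescope:
\[
t\sum_l(-1)^{l/2}(2l+1)A_l(t)=(-1)^{N/2}A_{N+1}(t)-(-1)^{N'/2}A_{N'+1}(t).
\]
Since $|\widehat\varphi_j(k)|\le1$, \eqref{eq:coef} gives
$|A_j(t_k)|\le\pi|k|/\sqrt{2j+1}$ for every $j$. Therefore
\[
|\widehat u(k)|\le\frac{Ck^2}{W\sqrt N}\le CN^{-1/8}\qquad(0<|k|<N^{9/8}).
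\]
It follows that every Fourier coefficient of $(u/\|u\|)^{\otimes d}$ has squared
modulus at most $(1+Cn^{-1/8})\,2^d/n^{2d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Suppose that $T$ satisfies \eqref{eq:goal}, and let $\Omega$ be the set read on
input $0$. Choose a unit vector $p\in\W_n$ with
$\|\Pi_\Omega p\|^2=\lambda:=\lambda_n(\Omega)$, and put $h=p-\Pi_\Omega p$. Then
$Th=T0=0$ by \eqref{eq:fool} and \eqref{eq:goal}. Also
$\|h\|^2=\langle h,p\rangle=1-\lambda$, so
\[
\dist(h,\W_n)^2\le\|h\|^2-|\langle h,p\rangle|^2=\lambda\|h\|^2 .
\]
If $\lambda<1$, applying \eqref{eq:goal} to $h$ gives $(1+K^2)\lambda\ge1$. This
inequality is trivial if $\lambda=1$. Hence $1+K_*^2\ge1/\Lambda^-$.

Conversely, let $\lambda=\lambda_n(\Omega)>0$. Then $T_\Omega$ is a linear
projection onto $\W_n$, and $\Pi_\Omega T_\Omega f$ is an orthogonal projection of
$\Pi_\Omega f$. Thus $\sqrt\lambda\,\|T_\Omega f\|\le\|f\|$. A bounded projection
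in a Hilbert space, other than $0$ and $I$, has the same norm as its complement
\cite{Szyld}. So $\|f-T_\Omega f\|\le\lambda^{-1/2}\dist(f,\W_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Lambda^-\le\Lambda^+$, part i) follows from Theorem~\ref{thm:sets}~i) and
Lemma~\ref{lem:test1}. For part ii), consider any sequence of pairs $(n,m)$ with
$n\to\infty$. Passing to subsequences, we may assume that $\tau$ either stays away
from zero or tends to zero. In the first case, part i) gives
$\Lambda^\pm\sim\Phi_d(\tau)$. In the second, $\Phi_d(\tau)\sim2^d\tau$, so
Lemma~\ref{lem:test2} gives the upper bound on $\Lambda^+$. If also
$m/n^d\to\infty$, Theorem~\ref{thm:sets}~ii) gives the matching lower bound on
$\Lambda^-$. The assertions about $K_*^2=(1-\Lambda^-)/\Lambda^-$ follow from i)
and ii).
\end{proof}

\subsection{Proof for the Leverage-score Sampling}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
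Constants may now depend on $n$. The quantity $K_{n,\Omega}$ does not depend on
the choice of $U$, so we use the basis $\varphi_0,\dots,\varphi_{n-1}$. By
\eqref{eq:coef}, every $\ell_k$ is positive, and $(-1)^{k+1}v_k/t_k$ converges as
$|k|\to\infty$ to a vector of squared norm $D/2$. In particular
\[
\ell_k\sim c/k^2,\qquad c:=D/(2\pi^2n).
\]
By the strong law of large numbers, $\widehat\Sigma\to I$ almost surely. Next,
$\widehat C\widehat C^*=U^*Q_\Omega^2U-\widehat\Sigma^2$, and
\[
U^*Q_\Omega^2U=Y_m+\frac1{m^2}\sum_{i\ne j}\mathbf 1_{\{k_i=k_j\}}
\frac{v_{k_i}v_{k_i}^*}{\ell_{k_i}^2},\qquad
Y_m:=\frac1{m^2}\sum_{i=1}^m\frac{v_{k_i}v_{k_i}^*}{\ell_{k_i}^2}.
\]
A term of the double sum has expected norm $\sum_k\|v_k\|^2=n$ and mean
$\sum_kv_kv_k^*=I$. A $U$-statistic with an integrable kernel converges almost
surely to its mean \cite[\S5.4]{Serfling}. Hence
$\widehat C\widehat C^*-Y_m\to0$ almost surely.

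We have $\tr Y_m=nm^{-2}\sum_i1/\ell_{k_i}$. For $s>0$, view the following sum as
an integral in $y=k/m$. Dominated convergence, with a majorant of the form
$C_s\min\{1,y^{-2}\}$, gives
\[
m\sum_k\ell_k\bigl(1-e^{-sn/(m^2\ell_k)}\bigr)\longrightarrow
\int_\R\frac c{y^2}\bigl(1-e^{-sny^2/c}\bigr)\,dy
=2\sqrt{\pi cns}=\sqrt{2sD/\pi}.
\]
By independence, $\E e^{-s\tr Y_m}\to e^{-\sqrt{2sD/\pi}}$. Since
$\E e^{-s/Z^2}=e^{-\sqrt{2s}}$, the variable $\tr Y_m$ converges in distribution
to $D/(\pi Z^2)$.

The directions of the vectors $v_k$ converge up to sign, and the draws with
$|k_i|\le k_0$ contribute $O_{k_0}(1/m)$ to the trace. So for each
$\varepsilon>0$,
\[
(1-\varepsilon)\tr Y_m-O_\varepsilon(1/m)\le\|Y_m\|\le\tr Y_m .
\]
Thus $\|Y_m\|$ has the same limit law as $\tr Y_m$, and so does
$K_{n,\Omega}^2=\|\widehat\Sigma^{-1}\widehat C\widehat C^*\widehat\Sigma^{-1}\|$.
\end{proof}

\subsection{Proof for the Recovery of Analytic Functions}

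\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Constants may now depend on $\rho$ and $\mu_0$. We use two classical results of
Bernstein. First, $\dist(f,\W_n)\le C\rho^{-n}$ for $f\in B_\rho$
\cite[Chapter~8]{Trefethen}. Second, a polynomial $p\in\W_n$ is bounded inside the
ellipse by $\rho^n\max_{[-1,1]}|p|$. The Legendre expansion and Cauchy--Schwarz
give $\max_{[-1,1]}|p|\le n\|p\|$.

By the definition of $\nu$, we have $\Phi(m/\nu^2)=\mu^{-2}$. Also
$\nu\asymp\mu\sqrt m$. Hence $\nu\to\infty$, $m/\nu\to\infty$, $\log\mu=o(\nu)$,
and $m/\nu^2$ is bounded. Fix $\varepsilon\in(0,1)$ and put
$n_\pm=\lfloor(1\pm\varepsilon)\nu\rfloor$. For fixed positive $a\ne1$, the ratio
$\Phi(a\tau)/\Phi(\tau)$ stays away from $1$ when $\tau$ is bounded. By
Theorem~\ref{thm:main}~ii), there is therefore $c\in(0,1)$, depending on
$\varepsilon$ and $\mu_0$, such that for large $m$
\[
\Lambda^-(n_-,m)>\mu^{-2},\qquad\Lambda^+(n_+,m)<(1-c)^2\mu^{-2}.
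\]

By the first inequality and Proposition~\ref{prop:reduction}, least squares in
$\W_{n_-}$ on a suitable set of at most $m$ frequencies is $\mu$-stable. Its error
on $B_\rho$ is at most $C\mu\rho^{-n_-}$.

By the second, there is a unit vector $p\in\W_{n_+}$ with
$\|\Pi_\Omega p\|\le(1-c)/\mu$ whenever $|\Omega|\le m$. The function
$f=p/(n_+\rho^{n_+})$ belongs to $B_\rho$. Let $T$ be a $\mu$-stable method with
$m$ samples, and let $\Omega$ be the set it reads on input $f$. By
\eqref{eq:fool}, $\|Tf\|=\|T\Pi_\Omega f\|\le(1-c)\|f\|$. We conclude that
\[
\frac c{n_+}\,\rho^{-n_+}\le e(m,\mu)\le C\mu\,\rho^{-n_-}.
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For guarantees that hold for all signals at once, a free choice of frequencies
does not remove the quadratic Fourier--Legendre sampling rate. It does replace
exponential growth of the constant in $n^2/m$ by the arctangent law, when
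$m/n\to\infty$. The optimal sets are deterministic, and neither adaptivity nor
nonlinear reconstruction improves on them.

Our results concern integer frequencies, the $L^2$ norm, and tensor-product
polynomials in fixed dimension. They do not determine the best constant when
$m/n^d$ stays bounded. In that range the low frequencies take up a fixed share of
the budget, and rounding the bands to integers is no longer negligible. Spaces of
bounded total degree also remain open, since the tensor-product test polynomials
and designs need not be extremal for them.

\appendix

\section{Technical Lemmas}\label{sec:appendix}

\begin{lemma}\label{lem:profile}
For $x,\delta\ge0$ one has $g(x)\le e^{\pi\delta}g(x+\delta)$ and
$1-\Phi(x)\le e^{\pi\delta}(1-\Phi(x+\delta))$. For $\tau>0$ and $c\ge1$,
\[
1-\Phi_d(c\tau)\le1-\Phi_d(\tau)\le c\,\bigl(1-\Phi_d(c\tau)\bigr).
\]
\end{lemma}

\begin{proof}
The first inequality follows from $|(\log g)'|\le\pi$, and the second by
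integrating it. The third is monotonicity. For the last, let $a=c^{1/d}$. The set
$a^{-1}X_{c\tau}$ has volume $\tau$, and $g_d(x/a)\le a^{2d}g_d(x)$. Hence
\[
1-\Phi_d(\tau)\le a^{-d}\int_{[0,\infty)^d\setminus X_{c\tau}}g_d(x/a)\,dx
\le a^d\bigl(1-\Phi_d(c\tau)\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lommel}
Let $t,y\in\R$ with $|t|\le1/(4N)$ and $|y|\le N^{-2}$, and let $0\le l\le N$.
Then, with absolute constants,
\[
A_l(t)^2+A_{l+1}(t)^2=e^{O(N|t|)},\qquad\Gamma(t,t)\asymp N^2,\qquad
|A_l(t+iy)|+|A_{l+1}(t+iy)|\le C .
\]
\end{lemma}

\begin{proof}
For $u=(a,b)\in\C^2$ put
$H_l(u)=|a|^2+|b|^2-(2l+1)\,t\operatorname{Re}(a\bar b)$. Direct expansion shows
that $H_l$ is invariant under $(a,b)\mapsto(b,(2l+1)tb-a)$. For $l\le N$ we also
have
\[
\bigl|H_l(u)-|u|^2\bigr|\le(N+\tfrac12)|t|\,|u|^2\le\tfrac12|u|^2,\qquad
|H_l(u)-H_{l-1}(u)|\le|t|\,|u|^2 .
\]
Let $u_l=(A_l(t),A_{l+1}(t))$. Then $H_0(u_0)=1$, and \eqref{eq:rec} gives
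\[
H_l(u_l)=H_l(u_{l-1})=e^{O(|t|)}H_{l-1}(u_{l-1}).
\]
This proves the first claim. The second follows from the identity
\[
\Gamma(t,t)=\sum_{l=0}^{N-1}(l+1)|u_l|^2+(N+1)A_N(t)^2 .
\]
For the third, evaluate $u_l$ at $t+iy$ and keep the same forms $H_l$. Each step
of the recurrence acquires an additive term of norm at most $(2N+1)|y||u_{l-1}|$.
By the triangle inequality for the norm $H_l^{1/2}$,
\[
H_l(u_l)\le e^{C(|t|+N|y|)}H_{l-1}(u_{l-1}).
\]
The product of at most $N$ such factors is bounded.
\end{proof}

\begin{lemma}\label{lem:PP}
Let $p\in\V$ and $h=1/(20N^2)$. Let $J$ range over the intervals $[jh,(j+1)h)$,
$j\in\Z$, that meet $\{|t|\le1/(12N)\}$. Let $b_J$ be the maximum of $|Q_p|^2$ on
the closed disc of radius $2h$ about the midpoint of $J$. Then
$h\sum_Jb_J\le C\|p\|^2$.
\end{lemma}

\begin{proof}
Put $B=A_{N+1}+iA_N$. On the real line $|B|^2=M>0$. If $\operatorname{Im}z>0$,
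then \eqref{eq:CD} gives
\[
\operatorname{Im}\bigl(A_{N+1}(z)\overline{A_N(z)}\bigr)
=\Gamma(z,\bar z)\operatorname{Im}z>0,
\]
which excludes $B(z)=0$. Since $\deg Q_p<\deg B$, the function $Q_p/B$ belongs to
the Hardy space $H^2$ of the upper half-plane. Its $L^2$ norm on each horizontal
line there is at most its norm on $\R$, which equals $\sqrt\pi\,\|p\|$ by
\eqref{eq:tight}. The bound on $B$ from Lemma~\ref{lem:lommel} now yields
\[
\int_{|t|\le1/(4N)}|Q_p(t+iy)|^2\,dt\le C\|p\|^2\qquad(0\le y\le3h).
\]
The same holds for $-3h\le y\le0$, by considering $\overline{Q_p(\bar z)}$.

By subharmonicity, $b_J$ is at most $Ch^{-2}$ times the integral of $|Q_p|^2$ over
the disc of radius $3h$ about the midpoint of $J$. These discs have bounded
overlap and lie in the rectangle $|t|\le1/(4N)$, $|y|\le3h$. Summing over $J$
gives $\sum_Jb_J\le Ch^{-1}\|p\|^2$.
\end{proof}

\end{document}
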